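# The Sample Complexity of Distributional Synthetic Control Weights under Eigenvalue Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zhang and Zhang (2024) bound the error of the distributional synthetic control (DSC) weights by a misfit term plus a term linear in the number $J$ of control units. They assume that the Gram matrix of the control quantile functions has eigenvalues in $[\kappa_1,\kappa_2]$. We determine what this assumption permits. Let $\kappa=\kappa_2/\kappa_1$ and $\beta=(\sqrt\kappa+1)/(\sqrt\kappa-1)$. We first show that the least common sample size $n$ at which the assumption can hold is $\min\{J,\sqrt\kappa\}\beta^{J-2}$, up to absolute constants. We then impose the assumption on the population, with independent sampling from time-invariant distributions and with $\kappa_1,\kappa_2$ and the number of periods fixed. In the worst case over treated units whose misfit is at most a fixed positive number, every estimator has error at least of order $J^{-2}\min\{1,(\beta^J/n)^{1/2}\}$, for every pool of controls. On an explicit pool, the DSC error is at most of order $J(\beta^J/n)^{1/2}$. Consistent estimation in this model has a sharp threshold at $J=\log n/\log\beta$. An example at the threshold, with fully enumerated populations, shows that the stated rate needs a further condition when $J$ grows.

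## 1 Introduction

The synthetic control method of Abadie and Gardeazabal (2003) and Abadie, Diamond and Hainmueller (2010) evaluates a policy by comparing the treated unit with a weighted average of untreated units. When individual outcomes are observed within each unit, the distributional synthetic control (DSC) of Gunsilius (2023) averages quantile functions instead, and so estimates an entire counterfactual distribution. The weights identify the units that serve as the comparison. It therefore matters how accurately they can be learned when there are many control units.

Zhang, Zhang and Zhang (2024), hereafter ZZZ, give the rate

$$
\|\widehat{\mathbf w}-\mathbf w^{\rm opt}\|=O_p\big(\bar\xi^{1/2}+\bar\xi_{T_1}^{1/2}+M^{-1/4}J\big).\tag{1}
$$

Here $\bar\xi$ and $\bar\xi_{T_1}$ measure pre- and post-treatment misfit, and the number $M$ of sampled ranks is proportional to the within-unit sample size $n$. Their Assumption 5 places the eigenvalues of the controls' Gram matrix in $[\kappa_1,\kappa_2]$. The same condition appears in Zhang, Wang and Zhang (2022) for scalar outcomes, where independent shocks keep the outcome paths of different units apart. Quantile functions are all nondecreasing, and this makes them much harder to keep apart.

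This paper asks how far (1) can be improved, and in particular when its misfit terms can be removed. The answer is governed by

$$
\beta=\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \kappa=\frac{\kappa_2}{\kappa_1}.
$$

First, we find the smallest sample size at which Assumption 5 of ZZZ can hold. For samples of equal size it is $\min\{J,\sqrt\kappa\}\beta^{J-2}$ up to absolute constants, uniformly in $J$ and $\kappa$. Equivalently, this is the least number of rows of a matrix with $J$ sorted columns and condition number at most $\sqrt\kappa$.

Second, we show that imposing the assumption on the population leads to the same exponential cost. Consider independent sampling from time-invariant distributions, fixed $\kappa_1,\kappa_2$, a fixed number of periods, and treated units with misfit up to a fixed positive level. The best achievable worst-case error is $\min\{1,(\beta^J/n)^{1/2}\}$, up to powers of $J$. The lower bound holds for *every* pool of controls and every estimator, even one that knows the control distributions. The DSC estimator attains it, up to such powers, on an explicit pool. Thus the misfit terms can be removed for some pool when $J\le(1-\varepsilon)\log_\beta n$, and for no pool when $J\ge(1+\varepsilon)\log_\beta n$.

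Third, we show that an exponential cost remains if the upper eigenvalue bound is replaced by bounded second moments. We also show that Assumption 5 is incompatible with bounded fourth moments when $J\to\infty$, and we give an example in which (1) fails as stated.

Consistency of the weights for a fixed pool is proved by Gunsilius (2023) and Gunsilius, Hsieh and Lee (2022). Werenski et al. (2022) give upper bounds for Wasserstein barycentric coordinates, with constants depending on the number of reference measures. Alvarez and Orestes (2026) develop regularized inference for quantile mixtures with many components. We know of no earlier lower bound on how the error of the DSC weights must depend on $J$. On the matrix side, Shah et al. (2017) bound tail sums of squared singular values of bounded bimonotone matrices. The statistical dimension of the monotone cone (Amelunxen et al., 2014) yields $J=O(\kappa\log n)$; see Remark 1. Neither identifies $\beta$.

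Our proof uses the Borsuk–Ulam theorem in the manner of Hobby and Rice (1965) and DeVore, Howard and Micchelli (1989). It also uses the logit time change of the Brownian bridge (Anderson and Darling, 1952). The main new ingredient is an inequality for partitions of the ranks whose leading constant is exact.

Section 2 describes the estimator, Section 3 states the results, and Section 4 examines the assumptions. Section 5 gives the example and Section 6 concludes. The proofs are in the Appendix.

## 2 The DSC method

We index the treated unit by $0$ and the controls by $1,\dots,J$, with $J\ge2$. The untreated outcome of unit $j$ has quantile function $Q_j\in L^2(0,1)$, the same in every period. We call $(Q_1,\dots,Q_J)$ the *pool*. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function and the Euclidean norm of a vector. Put

$$
Q_{\mathbf a}=\sum_{j=1}^J a_jQ_j,\qquad \boldsymbol\Sigma=(\langle Q_i,Q_j\rangle)_{1\le i,j\le J},\qquad 
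\mathcal H=\Big\{\mathbf w\in[0,1]^J:\sum_j w_j=1\Big\}.
$$

The risk and the misfit are

$$
R(\mathbf w)=\|Q_{\mathbf w}-Q_0\|^2,\qquad \xi=\min_{\mathbf w\in\mathcal H}R(\mathbf w).
$$

When $\boldsymbol\Sigma$ is nonsingular, the minimizer $\mathbf w^{\rm opt}$ is unique. Write $d(\mathbf w,\mathbf w')=\|Q_{\mathbf w}-Q_{\mathbf w'}\|$. On $\mathcal H$ this is the 2-Wasserstein distance between two synthetic controls, and convexity gives

$$
R(\mathbf w)-\xi\ge d(\mathbf w,\mathbf w^{\rm opt})^2,\qquad \mathbf w\in\mathcal H.\tag{2}
$$

In each of $T_0$ pre-treatment periods we observe $n$ outcomes from each unit, with empirical quantile function $\widehat Q_{jt}$. Given ranks $V_1,\dots,V_M$, the DSC weight is $\widehat{\mathbf w}=\sum_t\lambda_t\widehat{\mathbf w}_t$, where the $\lambda_t\ge0$ are fixed and sum to one, and

$$
\widehat{\mathbf w}_t\in\arg\min_{\mathbf w\in\mathcal H}\frac1M\sum_{m=1}^M\Big\{\sum_{j=1}^Jw_j\widehat Q_{jt}(V_m)-\widehat Q_{0t}(V_m)\Big\}^2.\tag{3}
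$$

ZZZ work conditionally on the observed samples. Let $R_t$ be the analogue of $R$ computed from the $\widehat Q_{jt}$, and let $\xi_t$ be its minimum. In the present setting $\bar\xi=\sum_t\lambda_t\xi_t$ and $\bar\xi_{T_1}=\xi$. Their Theorem 2 asserts (1) when $M=Cn$, $\mathbf w^{\rm opt}$ is interior, and two conditions hold:

- Their Assumption 2: $\sup_{\mathcal H}|R_t-R|=O(n^{-1/2}J^2)+o(\xi_t)$.
- Their Assumption 5: the Gram matrix of $\widehat Q_{1t},\dots,\widehat Q_{Jt}$ has eigenvalues in $[\kappa_1,\kappa_2]$.

## 3 Assumptions and main results

Throughout, $0<\kappa_1<\kappa_2$, and $\kappa$ and $\beta$ are as in Section 1. Note that $\tanh(\tfrac12\log\beta)=\kappa^{-1/2}$.

**Assumption E.** *The Gram matrix of the $J$ control quantile functions has all its eigenvalues in $[\kappa_1,\kappa_2]$.*

For empirical quantile functions this is Assumption 5 of ZZZ. Our first result determines when it can be met.

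**Theorem 1.** *Let $J\ge2$, $\kappa>1$ and $\omega=\min\{J,\sqrt\kappa\}$.*

*(i) If the empirical quantile functions of $J$ samples of size $n$ satisfy Assumption E, then*

$$
n\ge\tfrac1{72}\,\omega\,\beta^{J-2}.
$$

*(ii) If $n\ge112\,\omega\,\beta^{J-2}$, then there are $J$ samples of size $n$ whose empirical quantile functions satisfy Assumption E.*

Theorem 1 is deterministic, so it applies to any sampling scheme. For fixed $\kappa$, the largest admissible number of controls is $\log_\beta n+O(1)$. For instance, $\kappa=4$ and $J=20$ require $n>10^7$. After the ranks are ordered, the design matrix in (3) also has sorted columns. Its normalized Gram matrix can therefore obey the eigenvalue bounds only if $M\ge\omega\beta^{J-2}/72$, however the ranks are chosen.

**Remark 1.** The order $\log n$ alone follows from known results. Let $\mathbf Y$ be an $n\times J$ matrix with sorted columns, with the eigenvalues of $\mathbf Y^\top\mathbf Y$ in $[\kappa_1,\kappa_2]$, and let $\mathbf g$ be standard Gaussian. The vector $\mathbf Y(\mathbf Y^\top\mathbf g)_+$ is sorted. Hence the projection of $\mathbf g$ on the monotone cone has squared norm at least $\|(\mathbf Y^\top\mathbf g)_+\|^2/\kappa_2$. The expectation of that squared norm is $\sum_{i\le n}1/i$ (Amelunxen et al., 2014), so $J\le2\kappa\sum_{i\le n}1/i$. Theorem 1 replaces the coefficient $2\kappa$ by the exact value $1/\log\beta<\sqrt\kappa/2$.

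One might hope to avoid this restriction by imposing Assumption E on the population pool, where it can hold for every $J$. We next show that the restriction returns as a statistical one.

**Assumption S.** *All observations are independent, and those from unit $j$ have quantile function $Q_j$.*

Let $N=nT_0$. For a given pool, let $\mathcal Q(\eta)$ be the set of treated quantile functions with $\xi\le\eta$. An *estimator* is any measurable, possibly randomized, function of the pre-treatment data with values in $\mathbb R^J$. It may depend on the population pool.

**Theorem 2.** *Suppose Assumption S holds and the population pool satisfies Assumption E. Let $0<\eta\le\kappa_2$ and $r\in\{1,\dots,J\}$. For every estimator $\widetilde{\mathbf w}$ there is a $Q_0\in\mathcal Q(\eta)$ such that, with probability at least $1/4$,*

$$
\sqrt{\kappa_2}\,\|\widetilde{\mathbf w}-\mathbf w^{\rm opt}\|\ \ge\ d(\widetilde{\mathbf w},\mathbf w^{\rm opt})\ \ge\ \frac{\kappa-1}{360\,\kappa^2}\Big(\frac rJ\Big)^2\sqrt\eta\,\min\Big\{1,\sqrt{\frac{\beta^{J-2r-2}}{N}}\Big\}.\tag{4}
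$$

*If $\eta<\kappa_1/(4J^2)$, then $Q_0$ can be chosen so that $\mathbf w^{\rm opt}$ is interior.*

The bound concerns the synthetic distribution as well as the weights. The next result shows that the base $\beta$ cannot be increased.

**Theorem 3.** *For every $J\ge2$ and $0<\kappa_1<\kappa_2$, there is a pool of two-point distributions satisfying Assumption E with the following property. Suppose Assumption S holds and the $V_m$ are independent uniform draws, independent of the data. Then the DSC weight satisfies*

$$
\sup_{Q_0\in\mathcal Q(\kappa_2)}\mathbb E\|\widehat{\mathbf w}-\mathbf w^{\rm opt}\|\le57\,\kappa J\sqrt{\frac{\beta^J}{\min\{n,M\}}}.\tag{5}
$$

The bound (5) has no misfit term and decreases at the rate $n^{-1/2}$ when $M=Cn$. The treated unit needs only a second moment. To combine the two theorems, define the error on the most favorable pool,

$$
\mathcal R(n,J)=\inf_{\text{pools satisfying E}}\ \inf_{\widetilde{\mathbf w}}\ \sup_{Q_0\in\mathcal Q(\eta)}\mathbb E\|\widetilde{\mathbf w}-\mathbf w^{\rm opt}\|.
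$$

**Corollary 1.** *Fix $\kappa_1,\kappa_2,T_0$ and $\eta\in(0,\kappa_2]$, and suppose Assumption S holds. There are constants $c,C>0$ such that, for all $n$ and $J$,*

$$
cJ^{-2}\min\{1,(\beta^J/n)^{1/2}\}\le\mathcal R(n,J)\le CJ\min\{1,(\beta^J/n)^{1/2}\}.
$$

*For fixed $\varepsilon\in(0,1)$ and $n\to\infty$, we have $\mathcal R(n,J)\to0$ if $J\le(1-\varepsilon)\log_\beta n$, and $\liminf\mathcal R(n,J)>0$ if $J\ge(1+\varepsilon)\log_\beta n$.*

The display follows from (4) with $r=1$, from (5) with $M=n$, and from the boundedness of $\mathcal H$. The first limit follows from the display. For the second, take $r=\lfloor\varepsilon J/5\rfloor$ in (4), so that $\beta^{J-2r-2}\ge N$ for large $n$.

Above the threshold, (4) is a constant multiple of $\sqrt\eta$, which is the order of the misfit terms in (1). By (2), every estimator with values in $\mathcal H$ then has excess risk at least a constant multiple of $\eta$, with probability at least $1/4$, for some $Q_0\in\mathcal Q(\eta)$.

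## 4 Discussion of the assumptions

The upper bound in Assumption E may appear to be the cause of the exponential cost. However, the cost persists if that bound is replaced by a bound on each unit's second moment.

**Proposition 1.** *Suppose Assumption S holds, $J\ge4$, $\lambda_{\min}(\boldsymbol\Sigma)\ge\kappa_1$, and $\|Q_j\|^2\le v$ for $1\le j\le J$. Let $0<\eta\le v$. For every estimator there is a $Q_0\in\mathcal Q(\eta)$ such that, with probability at least $1/4$,*

$$
d(\widetilde{\mathbf w},\mathbf w^{\rm opt})\ge\frac{\kappa_1\sqrt\eta}{1800\,v}\min\Big\{1,\sqrt{\frac{e^{\kappa_1J/(20v)}}{N}}\Big\}.
$$

The exponent has the right order when $\kappa_1\le v/2$. Indeed, the pool of Theorem 3 with $\kappa_2=v^2/\kappa_1$ has $\|Q_j\|^2=v$ and $\beta\le e^{3\kappa_1/v}$.

The reason for all these bounds is that well-separated quantile functions must differ at extreme ranks. This also shows in their moments.

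**Proposition 2.** *Any pool satisfying Assumption E has*

$$
\max_{1\le j\le J}\int_0^1Q_j^4\ \ge\ \frac{\kappa_1^2(1-1/\kappa)^2}{32\,J^4}\,\beta^{J-4}.
$$

Proposition 2 applies to empirical quantile functions too. ZZZ prove asymptotic optimality under a uniform fourth-moment bound, their Assumption 4(i). That assumption and their Assumption 5 can hold together only if $J$ is bounded.

Finally, Theorems 1–3 allow $\kappa$ to depend on $J$. Take $\kappa\ge2$, $\eta=\kappa_2$ and $T_0=1$, and ask when some pool admits an error bound $J^An^{-c}$ for all $n$, with fixed $A,c>0$. If $\kappa\le J^2$, then (4) with $r=1$ and $n=\lceil\beta^{J-4}\rceil$ forces $\beta^{J-4}$ to be at most polynomial in $J$. Since $\log\beta\ge2/\sqrt\kappa$, the ratio $\kappa$ must be at least of order $(J/\log J)^2$. Conversely, $\kappa=(J/\log J)^2$ gives $\beta^J\sim J^2$, and (5) with $M=n$ is then $O(J^4n^{-1/2})$.

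## 5 An example at the threshold

Theorem 2 does not contradict (1), because (1) retains the misfit terms. The following example has vanishing misfit. Each sample enumerates a population of $n$ individuals, so that only the ranks $V_m$ are random. This fits the conditional formulation of ZZZ.

**Proposition 3.** *Let $T_0=1$ and $M=n$, with independent uniform ranks. For all large $n$ there are populations with $J=\log_3n+O(1)$ controls such that:*

1. *$\widehat Q_{j1}=Q_j$ for every unit, so that $R_1=R$;*
2. *Assumption E holds with $\kappa_1=1/2$ and $\kappa_2=2$;*
3. *$\mathbf w^{\rm opt}$ is interior and $\xi=1/\{4(n-1)\}$.*

*With probability at least $\frac23(1-2/n)^n$, which tends to a limit above $0.09$, the minimizer in (3) is unique and*

$$
\|\widehat{\mathbf w}-\mathbf w^{\rm opt}\|=\sqrt2/4.
$$

All hypotheses of Theorem 2 of ZZZ hold here, and (1) would give $O_p(n^{-1/4}\log n)$. The step of their proof that fails is the transfer of the eigenvalue bounds to the Gram matrix of the $M$ sampled rows. The example has growing $J$ and unbounded fourth moments. It says nothing against their rate for a fixed pool.

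## 6 Conclusion

Under eigenvalue bounds, the number $\beta=(\sqrt\kappa+1)/(\sqrt\kappa-1)$ determines how many control units a sample can accommodate. Under independent sampling and a fixed positive bound on the misfit, it also determines the best worst-case accuracy of the weights, up to powers of $J$.

We have not matched those powers, nor the dependence on $\eta$ as $\eta\to0$. In particular, Theorem 2 gives no bound under exact fit. Theorem 3 concerns one favorable pool, and other pools may be worse. Without the upper eigenvalue bound, we have determined the exponent only up to a constant factor.

# Appendix

For $u\in(0,1)$, let $\sigma(u)=\sqrt{u(1-u)}$ and $s(u)=\frac12\log\{u/(1-u)\}$. For $u\le u'$,

$$
u(1-u')=\sigma(u)\sigma(u')e^{s(u)-s(u')},\qquad u'-u=2\sigma(u)\sigma(u')\sinh\{s(u')-s(u)\}.\tag{6}
$$

We write $\operatorname{var}(Q)$ for the variance of $Q(U)$ with $U$ uniform, and $|\mathbf a|=(|a_1|,\dots,|a_J|)$. The vector $\mathbf e_j$ is the $j$th coordinate vector.

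## A Proof of Theorem 1

### A.1 An inequality for monotone functions

For an interval $I=(p,q)\subset(0,1)$, define

$$
W_I(Q)=\min_c\int_I(Q-c)^2=\frac1{2|I|}\iint_{I\times I}\{Q(u)-Q(u')\}^2\,du\,du'.\tag{A.1}
$$

For $u\in I$, put $\chi_I(u)=W_I(1_{(u,1)})=(u-p)(q-u)/(q-p)$. If $Q$ is nondecreasing, Minkowski's inequality gives

$$
W_I(Q)^{1/2}\le\int_I\chi_I^{1/2}\,dQ.\tag{A.2}
$$

Let $\phi_I$ be the affine function that agrees with $\sigma$ at $p$ and $q$, where $\sigma(0)=\sigma(1)=0$.

Suppose $0<p<q<1$. Put $2x=s(q)-s(p)$ and $z=s(u)-\{s(p)+s(q)\}/2$. Substituting (6) gives

$$
\frac{\chi_I(u)}{\sigma(u)^2}=\frac{\cosh2x-\cosh2z}{\sinh2x}\le\tanh x,\qquad
\frac{\phi_I(u)}{\sigma(u)}=\frac{\cosh z}{\cosh x}\ge\frac1{\cosh x},\qquad
\int_I(\phi_I')^2=\tanh x-|I|.\tag{A.3}
$$

The last identity uses $\{\sigma(q)-\sigma(p)\}^2+(q-p)^2=2\sigma(p)\sigma(q)(\cosh2x-1)$.

For $I=(0,q)$, put $z=s(q)-s(u)$. Then

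$$
\frac{\chi_I(u)}{\sigma(u)^2}=1-e^{-2z},\qquad\frac{\phi_I(u)}{\sigma(u)}=e^{-z},\qquad\int_I(\phi_I')^2=1-|I|.\tag{A.4}
$$

The case $I=(p,1)$ is symmetric.

For $0<\delta<1/2$, let $Q^\delta$ equal $Q$ on $[\delta,1-\delta]$, the left limit $Q(\delta-)$ on $(0,\delta)$, and the right limit $Q((1-\delta)+)$ on $(1-\delta,1)$. This operation is linear.

**Lemma 1.** *Let a pool satisfy $\lambda_{\max}(\boldsymbol\Sigma)\le\kappa_2$. Let $0<\delta<1/2$ and let $k\ge1$ be an integer. Every subspace of $\mathbb R^J$ of dimension at least $k+2$ contains a unit vector $\mathbf a$ with*

$$
\|Q^\delta_{\mathbf a}\|^2\le\kappa_2\tanh^2y,\qquad y=\frac{\log(4/\delta)}{2k}.
$$

*Proof.* **Step 1: reduction.** The function $Q^\delta_{|\mathbf a|}$ is a truncation of $Q_{|\mathbf a|}$. Hence $\operatorname{var}(Q^\delta_{|\mathbf a|})\le\operatorname{var}(Q_{|\mathbf a|})\le\kappa_2$ for unit $\mathbf a$. It therefore suffices to treat nondecreasing functions $Q_j$ that are constant on $(0,\delta)$ and on $(1-\delta,1)$, and to find a unit vector in the subspace with

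$$
\|Q_{\mathbf a}\|^2\le\tanh^2y\ \operatorname{var}(Q_{|\mathbf a|}).\tag{A.5}
$$

By approximation in $L^2$ and compactness of the sphere, we may assume that each $Q_j$ is also continuous, piecewise linear, and strictly increasing on $[\delta,1-\delta]$. We may take the subspace to have dimension exactly $k+2$.

**Step 2: the partition.** For unit $\mathbf a$, the measure $\sigma\,dQ_{|\mathbf a|}$ has a positive density on $(\delta,1-\delta)$ and no mass elsewhere. Divide $(0,1)$ into $k+1$ intervals $I_0,\dots,I_k$ of equal mass $\mu>0$ under this measure. The cut points $\delta<u_1<\dots<u_k<1-\delta$ are continuous and even functions of $\mathbf a$. Thus

$$
\mathbf a\mapsto\Big(\int_{I_i}Q_{\mathbf a}\Big)_{i=0}^k
$$

is a continuous odd map from a $(k+1)$-dimensional sphere to $\mathbb R^{k+1}$. By the Borsuk–Ulam theorem it has a zero, which we fix.

Put $Q=Q_{|\mathbf a|}$ and $W=\sum_iW_{I_i}(Q)$. Monotonicity gives $|Q_{\mathbf a}(u)-Q_{\mathbf a}(u')|\le|Q(u)-Q(u')|$. Since $Q_{\mathbf a}$ has mean zero on each interval, (A.1) yields

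$$
\|Q_{\mathbf a}\|^2=\sum_iW_{I_i}(Q_{\mathbf a})\le W.
$$

Write $\operatorname{var}(Q)=W+B$, where $B$ is the variance of the step function of interval means. Then (A.5) follows if $W\le B\sinh^2y$.

**Step 3: bounds on $W$ and $B$.** Let $h_1=s(u_1)-s(\delta)$ and $h_2=s(1-\delta)-s(u_k)$. Let $2x_i=s(u_{i+1})-s(u_i)$ for $1\le i<k$. Then

$$
h_1+h_2+2\sum_ix_i=\log\frac{1-\delta}\delta\le\log\frac1\delta.\tag{A.6}
$$

Define

$$
D_1=1+\sum_i\tanh x_i,\qquad D_2=2-e^{-2h_1}-e^{-2h_2}+\sum_i\tanh x_i,\qquad D_3=e^{-h_1}+e^{-h_2}+\sum_i\frac1{\cosh x_i}.
$$

Since $dQ$ is supported on $[\delta,1-\delta]$, (A.2)–(A.4) give $W\le\mu^2D_2$.

Let $\phi$ equal $\phi_{I_i}$ on $I_i$. By (A.3) and (A.4), $\|\phi'\|^2=D_1$ and $\int\phi\,dQ\ge\mu D_3$. The function $\phi'$ has mean zero and is constant on each $I_i$. Integration by parts and the Cauchy–Schwarz inequality give

$$
\mu D_3\le\int\phi\,dQ=-\langle Q,\phi'\rangle\le(BD_1)^{1/2}.
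$$

Hence $W/B\le D_1D_2/D_3^2$. It remains to show that $D_3\sinh y\ge(D_1+D_2)/2$.

**Step 4: the scalar inequality.** We have

$$
D_3\sinh y-\frac{D_1+D_2}2=\sum_i\frac{\sinh y-\sinh x_i}{\cosh x_i}+\sum_{l=1}^2\Big(e^{-h_l}\sinh y+\frac{e^{-2h_l}}2-\frac34\Big).\tag{A.7}
$$

By convexity of $\sinh$ on $[0,\infty)$, the $i$th term of the first sum is at least $y-x_i$.

For the second sum, let $h\ge0$ and $\alpha=e^{y-h}$. Then

$$
e^{-h}\sinh y+\frac{e^{-2h}}2-\frac{y-h}2=\frac12\{\alpha-\log\alpha+e^{-2h}(1-1/\alpha)\}.
$$

If $\alpha\ge1$, this is at least $1/2$. If $\alpha<1$, use $e^{-2h}\le\alpha^2$ to bound it below by $\frac12(\alpha^2-\log\alpha)\ge(1+\log2)/4$. Because $2-\log2<\log4$, the $l$th term of the second sum is at least $(y-h_l)/2-(\log4)/4$.

By (A.6), the right side of (A.7) is therefore at least $ky-\frac12\log(4/\delta)=0$. ∎

### A.2 Two-point pools

**Lemma 2.** *Let $\tau=(\kappa_1\kappa_2)^{1/4}$, and suppose $s(u_{j+1})-s(u_j)\ge\log\beta$ for all $j$. The functions*

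$$
Q_j(u)=\tau\,\frac{1\{u>u_j\}-(1-u_j)}{\sigma(u_j)}\tag{A.8}
$$

*have mean zero and satisfy Assumption E. The assumption still holds after adjoining the constant function $\tau$.*

*Proof.* By (6), the Gram matrix is $\tau^2\mathbf G$ with $G_{ij}=e^{-|s(u_i)-s(u_j)|}$. The row sums of $\mathbf G$ are at most $(\beta+1)/(\beta-1)=\sqrt\kappa$.

Put $\rho_j=G_{j,j+1}\le1/\beta$, with $\rho_j=0$ for indices outside the range. The matrix $\mathbf G$ is the covariance of a Gaussian Markov chain. Its inverse is tridiagonal, with diagonal entries $(1-\rho_{j-1}^2)^{-1}+(1-\rho_j^2)^{-1}-1$ and off-diagonal entries $-\rho_j/(1-\rho_j^2)$. The absolute row sums of the inverse are

$$
(1-\rho_{j-1})^{-1}+(1-\rho_j)^{-1}-1\le\sqrt\kappa.
$$

The eigenvalues of $\tau^2\mathbf G$ thus lie in $[\tau^2/\sqrt\kappa,\tau^2\sqrt\kappa]=[\kappa_1,\kappa_2]$. The constant function is orthogonal to the others and adds the eigenvalue $\tau^2$. ∎

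### A.3 Completion of the proof

*Part (i).* Linear independence gives $n\ge J$. We claim that, for every integer $1\le p\le J$,

$$
n\ge\tfrac p4\,\beta^{J-2p}.\tag{A.9}
$$

This is immediate if $J\le2p$. Otherwise, put $\delta=p/n<1/2$ and $k=J-2p$. Requiring $Q_{\mathbf a}$ to be constant on the first $p$ grid cells and on the last $p$ grid cells imposes at most $2p-2$ linear conditions. On the resulting subspace, of dimension at least $k+2$, we have $Q_{\mathbf a}^\delta=Q_{\mathbf a}$. Lemma 1 gives $\kappa^{-1/2}\le\tanh\{\log(4n/p)/(2k)\}$, which is (A.9).

Now take $p=\min\{J,\lceil\sqrt\kappa/2\rceil\}\ge\omega/2$. If $p\ge2$, then $\sqrt\kappa>2$ and $\beta^{2(p-1)}\le\beta^{\sqrt\kappa}\le9$, because $\{(z+1)/(z-1)\}^z$ decreases in $z>1$. The bound $\beta^{2(p-1)}\le9$ is trivial if $p=1$. Substituting in (A.9) proves (i).

*Part (ii).* Let $p=\min\{J-1,\lceil\sqrt\kappa\rceil\}\le2\omega$ and $o(k)=k/(n-k)$. Set $k_1=p$. Let $k_{j+1}$ be the least integer not exceeding $n-p$ with $o(k_{j+1})\ge\beta^2o(k_j)$, and continue as long as possible. Let $L$ be the number of terms. If $L\ge J-1$, Lemma 2 with $u_j=k_j/n$ for $j\le J-1$, together with the constant function, gives the required samples.

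For $2\le k<n$,

$$
\frac{o(k)}{o(k-1)}=1+\frac n{(k-1)(n-k)}\le\exp\Big\{\frac{2n}{k(n-k)}\Big\}.
$$

Minimality of the $k_j$ and the stopping condition $o(n-p)<\beta^2o(k_L)$ imply

$$
\frac{n-p}p<\beta^Le^\Gamma,\qquad\Gamma=\sum_{j=1}^L\frac n{k_j(n-k_j)}.\tag{A.10}
$$

Each summand is at most $2/p$. It also equals $\{2+o(k_j)+1/o(k_j)\}/n$. Summing geometric series, with $(1-\beta^{-2})^{-1}\le\sqrt\kappa$, gives

$$
\Gamma\le\min\{2L/p,\ 2+2\sqrt\kappa/p\}.\tag{A.11}
$$

If $L\le J-2$, then $\Gamma\le4$ for either value of $p$. Hence $n<p(1+e^4\beta^{J-2})\le112\,\omega\beta^{J-2}$, contrary to the hypothesis. ∎

## B Proof of Theorem 2

For $\delta>0$, let $\Omega_\delta=\{u\in(0,1):\min(u,1-u)<\delta\}$. Define

$$
\gamma(\delta)=\max_{1\le i,j\le J}\int_{\Omega_\delta}(Q_i-Q_j)^2.
$$

Let $\mathcal Z=\{\mathbf a:\sum_ja_j=0\}$, and let $\operatorname{tr}_\delta$ be the trace on $\mathcal Z$ of the quadratic form $\mathbf a\mapsto\int_{\Omega_\delta}Q_{\mathbf a}^2$. The matrix $\sum_{i,j}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top$ is $2J$ times the projection on $\mathcal Z$. Therefore

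$$
\gamma(\delta)\ge2\operatorname{tr}_\delta/J.\tag{B.1}
$$

We first show that some two controls differ at extreme ranks, and then that such a difference prevents accurate estimation.

**Lemma 3.** *Under Assumption E, for $r\in\{1,\dots,J\}$ and $\delta=4\beta^{2r+2-J}$,*

$$
\gamma(\delta)\ge2\kappa_1(1-1/\kappa)(r/J)^2.
$$

*Proof.* If $\delta\ge1/2$, then $\gamma(\delta)\ge2\kappa_1$. Otherwise $k=J-2-r$ exceeds $r$, and $\log(4/\delta)=(k-r)\log\beta$. Put $y_0=\frac12\log\beta$. Concavity of $\tanh$ and the inequality $y_0\ge\tanh y_0$ give

$$
\tanh\{(1-r/k)y_0\}\le\tanh y_0-\frac rk\,\frac{y_0}{\cosh^2y_0}\le\kappa^{-1/2}\{1-(1-1/\kappa)r/J\}.
$$

By Lemma 1, every $(k+2)$-dimensional subspace of $\mathcal Z$ contains a unit vector with

$$
\int_{\Omega_\delta}Q_{\mathbf a}^2\ge\|Q_{\mathbf a}\|^2-\|Q_{\mathbf a}^\delta\|^2\ge\kappa_1(1-1/\kappa)r/J.
$$

Apply this to the span of the eigenvectors for the $k+2$ smallest eigenvalues of the form on $\mathcal Z$. Since $\dim\mathcal Z=k+r+1$, at least $r$ eigenvalues are at least $\kappa_1(1-1/\kappa)r/J$. The others are nonnegative, so (B.1) finishes the proof. ∎

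**Lemma 4.** *Suppose Assumption S holds, $\boldsymbol\Sigma$ is nonsingular, and $\|Q_j\|^2\le v$ for all controls. Let $0<\eta\le v$ and $\delta>0$. For every estimator there is a $Q_0\in\mathcal Q(\eta)$ such that, with probability at least $1/4$,*

$$
d(\widetilde{\mathbf w},\mathbf w^{\rm opt})\ge\frac{\gamma(\delta)\sqrt\eta}{720\,v}\min\Big\{1,\sqrt{\frac4{N\delta}}\Big\}.
$$

*Proof.* Write $\gamma=\gamma(\delta)$, which we may assume positive. Let $(i,j)$ attain the maximum, and put $f=Q_i-Q_j$.

*A monotone perturbation in the tails.* Monotonicity gives $|Q_l(1/2)|\le\sqrt{2v}$ for every control $l$. Hence

$$
g_l(u)=\{Q_l(u)+\sqrt{2v}\operatorname{sgn}(u-1/2)\}1_{\Omega_\delta}(u)
$$

is nondecreasing, and $\|g_l\|\le3\sqrt v$. Since $\langle g_i-g_j,f\rangle=\gamma$, one of $g_i,g_j$ has inner product with $f$ at least $\gamma/2$ in absolute value. Multiply it by $\sqrt\eta/(3\sqrt v)$ and call the result $g$. Then

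$$
\|g\|\le\sqrt\eta,\qquad|\langle g,f\rangle|\ge\frac{\gamma\sqrt\eta}{6\sqrt v}.
$$

*The perturbation moves the optimal weight.* Let $\mathbf w^0=(\mathbf e_i+\mathbf e_j)/4+\mathbf 1/(2J)$. Let $\mathbf w^1$ be the optimal weight for the quantile function $Q_{\mathbf w^0}+g$, and put $P=Q_{\mathbf w^1}-Q_{\mathbf w^0}$. Both vectors $\mathbf w^0\pm(\mathbf e_i-\mathbf e_j)/4$ belong to $\mathcal H$, so optimality gives $\langle g-P,\pm f/4-P\rangle\le0$. Consequently,

$$
\tfrac14|\langle g,f\rangle|\le\|P\|(\|g\|+\|f\|/4)\le\tfrac32\sqrt v\,\|P\|,
\qquad\text{so}\qquad
d(\mathbf w^0,\mathbf w^1)\ge\frac{\gamma\sqrt\eta}{36\,v}.\tag{B.2}
$$

*A chain of treated distributions.* For $\theta\in[0,\pi/2]$, let $\mathbb P_\theta$ be the law of $Q_{\mathbf w^0}(U)+\zeta g(U)$. Here $U$ is uniform and $\zeta$ is an independent Bernoulli variable with mean $\sin^2\theta$. This coupling shows that $\mathbb P_\theta$ is within 2-Wasserstein distance $\sqrt\eta$ of the law of $Q_{\mathbf w^0}(U)$. Its quantile function therefore belongs to $\mathcal Q(\eta)$. The optimal weights at $\theta=0$ and $\theta=\pi/2$ are $\mathbf w^0$ and $\mathbf w^1$.

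An observation is a fixed function of $(U,\zeta1_{\Omega_\delta}(U))$. The Hellinger affinity between the laws of this pair at $\theta$ and $\theta'$ is

$$
\varrho=1-|\Omega_\delta|\{1-\cos(\theta-\theta')\}\ge1-\delta(\theta-\theta')^2.
$$

Thus the squared total variation distance between $\mathbb P_\theta^{\otimes N}$ and $\mathbb P_{\theta'}^{\otimes N}$ is at most $1-\varrho^{2N}\le2N\delta(\theta-\theta')^2$. The control samples are independent of the treated sample, and their law does not depend on $\theta$.

Divide $[0,\pi/2]$ into

$$
K=\lceil\pi\sqrt{2N\delta}\rceil\le10\max\{1,\sqrt{N\delta/4}\}
$$

equal steps. The data laws at consecutive points have total variation distance at most $1/2$. By (B.2) and the triangle inequality, some consecutive pair has optimal weights at $d$-distance $\Delta\ge\gamma\sqrt\eta/(36vK)$.

We finish with Le Cam's two-point argument. The events that $\widetilde{\mathbf w}$ is at distance less than $\Delta/2$ from each of these two weights are disjoint. Their probabilities, under the respective laws, sum to at most $3/2$. One of them is therefore at most $3/4$. ∎

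Theorem 2 follows from Lemmas 3 and 4 with $v=\kappa_2$. For its last assertion, recall that projection on a convex set is nonexpansive. Every optimal weight in the chain is thus within Euclidean distance $\sqrt{\eta/\kappa_1}$ of $\mathbf w^0$, whose coordinates are all at least $1/(2J)$. ∎

## C Proof of Theorem 3

Take the pool (A.8) with $s(u_j)=\{j-(J+1)/2\}\log\beta$. It satisfies Assumption E by Lemma 2. The two values of $Q_j$ are $-\tau e^{-s(u_j)}$ and $\tau e^{s(u_j)}$, so

$$
|Q_j|\le\Lambda:=\sqrt{\kappa_2}\,\beta^{J/2}.
$$

By convexity of the norm, it suffices to treat one period, whose index we omit. The empirical quantile function $\widehat Q_j$ is $Q_j$ with its jump moved to $\widehat u_j$, where $n\widehat u_j\sim\operatorname{Bin}(n,u_j)$.

For $1\le j\le J$ and $0\le i\le J$, write

$$
\frac1M\sum_m\widehat Q_j(V_m)\widehat Q_i(V_m)-\langle Q_j,Q_i\rangle=A_1+A_2+A_3,\tag{C.1}
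$$

where $A_2=\langle\widehat Q_j,\widehat Q_i-Q_i\rangle$, $A_3=\langle\widehat Q_j-Q_j,Q_i\rangle$, and $A_1$ is the Monte Carlo error.

First, conditioning on the data gives $\mathbb EA_1^2\le\Lambda^2\,\mathbb E\|\widehat Q_i\|^2/M=\Lambda^2\|Q_i\|^2/M$.

Second, $\widehat Q_j$ is a constant of size at most $\Lambda$ plus one jump of size at most $2\Lambda$. Hence $|A_2|\le3\Lambda D$, where $D=\sup_u|\int_u^1(\widehat Q_i-Q_i)|$. If $Y$ has quantile function $Q$, then

$$
\int_u^1Q=\inf_c\{\mathbb E\max(Y,c)-uc\}
$$

(Rockafellar and Uryasev, 2000). So $D$ is at most the supremum over $c$ of the absolute difference between the empirical and population means of $h_c(y)=\max(y,c)-\max(0,c)$.

Each $h_c$ is convex, nondecreasing and 1-Lipschitz, and vanishes at zero. Thus $h_c(y)/y$ is nondecreasing with values in $[0,1]$. Let $Y_{(l)}$ be the order statistics of unit $i$, and let $\epsilon_l$ be independent random signs. Symmetrization, summation by parts and Doob's inequality give

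$$
\mathbb ED^2\le\frac4{n^2}\,\mathbb E\sup_c\Big\{\sum_l\epsilon_lh_c(Y_{(l)})\Big\}^2\le\frac4{n^2}\,\mathbb E\max_k\Big\{\sum_{l\ge k}\epsilon_lY_{(l)}\Big\}^2\le\frac{16\|Q_i\|^2}n.
$$

Therefore $(\mathbb EA_2^2)^{1/2}\le12\Lambda\|Q_i\|/\sqrt n$.

Third, monotonicity gives $|Q_i(u)|\le\|Q_i\|\{u^{-1/2}+(1-u)^{-1/2}\}$. Integrating between $u_j$ and $\widehat u_j$ yields

$$
|A_3|\le2\Lambda\,\|Q_i\|\cdot2\sqrt2\,\frac{|\widehat u_j-u_j|}{\sigma(u_j)},
$$

so $(\mathbb EA_3^2)^{1/2}\le6\Lambda\|Q_i\|/\sqrt n$.

The root mean square of (C.1) is thus at most $19\Lambda\|Q_i\|/\sqrt{\min\{n,M\}}$. Here $\|Q_i\|\le\sqrt{\kappa_2}$ for a control, and $\|Q_0\|\le\sqrt{\kappa_2}+\sqrt\xi\le2\sqrt{\kappa_2}$.

Let $\mathbf b=(\langle Q_j,Q_0\rangle)_{j=1}^J$, and let $\widehat{\boldsymbol\Sigma},\widehat{\mathbf b}$ be the corresponding sample averages in (C.1). Put $\boldsymbol\Delta=\widehat{\mathbf w}-\mathbf w^{\rm opt}$. The two optimality conditions are

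$$
\boldsymbol\Delta^\top(\boldsymbol\Sigma\mathbf w^{\rm opt}-\mathbf b)\ge0,\qquad\boldsymbol\Delta^\top(\widehat{\boldsymbol\Sigma}\widehat{\mathbf w}-\widehat{\mathbf b})\le0.
$$

They imply

$$
\kappa_1\|\boldsymbol\Delta\|^2\le\boldsymbol\Delta^\top\boldsymbol\Sigma\boldsymbol\Delta\le\boldsymbol\Delta^\top\{(\boldsymbol\Sigma-\widehat{\boldsymbol\Sigma})\widehat{\mathbf w}+\widehat{\mathbf b}-\mathbf b\}.
$$

Since $\|\widehat{\mathbf w}\|\le1$, bounding the operator norm by the Frobenius norm gives

$$
\kappa_1\mathbb E\|\boldsymbol\Delta\|\le\mathbb E\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_F+\mathbb E\|\widehat{\mathbf b}-\mathbf b\|\le\frac{19\Lambda\sqrt{\kappa_2}\,(J+2\sqrt J)}{\sqrt{\min\{n,M\}}}.
$$

This proves (5). ∎

## D Proofs of Propositions 1–3

### D.1 Proof of Proposition 1

Let $\delta=e^{-\kappa_1J/(20v)}$. By Lemma 4, it suffices to prove $\gamma(\delta)\ge2\kappa_1/5$. This is immediate if $\delta\ge1/2$.

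Otherwise, divide $(\delta,1-\delta)$ into $k=\lfloor J/4\rfloor\ge J/8$ open intervals $I_l$ of equal length $2x$ on the $s$ scale. Then $x\le\kappa_1/(5v)\le1/5$. For a control $Q_j$, put $d\nu=\sigma\,dQ_j$. Hoeffding's covariance identity and (6) give

$$
v\ge\operatorname{var}(Q_j)=\iint e^{-|s(u)-s(u')|}\,d\nu(u)\,d\nu(u')\ge e^{-2x}\sum_l\nu(I_l)^2.
$$

By (A.2) and (A.3), it follows that $\sum_lW_{I_l}(Q_j)\le xe^{2x}v\le0.3\kappa_1$. The positive semidefinite form $\mathbf a\mapsto\sum_lW_{I_l}(Q_{\mathbf a})$ therefore has trace at most $0.3\kappa_1J$.

Consider the subspace of $\mathcal Z$ on which $Q_{\mathbf a}$ has mean zero on every $I_l$. Its dimension is at least $J-1-k\ge J/2$. On it, the preceding form equals $\int_\delta^{1-\delta}Q_{\mathbf a}^2$, while $\|Q_{\mathbf a}\|^2\ge\kappa_1\|\mathbf a\|^2$. Hence $\operatorname{tr}_\delta\ge(0.5-0.3)\kappa_1J$, and (B.1) gives the claim. ∎

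### D.2 Proof of Proposition 2

The Cauchy–Schwarz inequality gives

$$
\gamma(\delta)^2\le2\delta\max_{i,j}\int_0^1(Q_i-Q_j)^4\le32\,\delta\max_j\int_0^1Q_j^4.
$$

Apply Lemma 3 with $r=1$ and $\delta=4\beta^{4-J}$. ∎

### D.3 Proof of Proposition 3

Here $\tau=1$ and $\beta=3$. Run the construction in Appendix A.3 with $p=1$, let $J$ be the number of terms, and replace $k_J$ by $n-1$. This preserves the inequalities $o(k_{j+1})\ge9o(k_j)$. These inequalities, together with (A.10) and (A.11), give $J=\log_3n+O(1)$.

Use the pool (A.8) with $u_j=k_j/n$, and set

$$
\mathbf w^0=\frac{\mathbf e_1+\mathbf e_J}4+\frac{\mathbf 1}{2J},\qquad c=\frac1{2\sqrt{n-1}},\qquad Q_0=Q_{\mathbf w^0}+c.
$$

All these functions are constant on the cells of the grid with spacing $1/n$. They are therefore quantile functions of populations of size $n$. The controls have mean zero, so $R(\mathbf w)=d(\mathbf w,\mathbf w^0)^2+c^2$. With Lemma 2, this gives properties 1–3, and $\mathbf w^{\rm opt}=\mathbf w^0$.

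On $(1/n,1-1/n]$ we have $Q_1=2c$ and $Q_J=-2c$. Hence $\mathbf w'=\mathbf w^0+(\mathbf e_1-\mathbf e_J)/4\in\mathcal H$ fits $Q_0$ exactly on that interval.

Consider the event that all ranks fall in this interval and that every cell $(u_j,u_{j+1}]$ contains a rank. On this event, $\mathbf w'$ has zero loss in (3). It is the only such weight. Indeed, suppose $\sum_ja_j=0$ and $Q_{\mathbf a}$ vanishes on these cells. The jumps at $u_2,\dots,u_{J-1}$ force $a_2=\dots=a_{J-1}=0$. Then $Q_{\mathbf a}=4ca_1$ on the cells, so $a_1=a_J=0$. Thus $\|\widehat{\mathbf w}-\mathbf w^{\rm opt}\|=\sqrt2/4$ on the event.

All ranks fall in the interval with probability $(1-2/n)^n$. Given this, cell $j$ is empty with probability at most $e^{-(k_{j+1}-k_j)}$. The inequality $o(k_{j+1})\ge9o(k_j)$ implies

$$
k_{j+1}-k_j\ge2k_j\qquad\text{or}\qquad k_{j+1}-k_j\ge2(n-k_{j+1}).
$$

The $k_j$ are distinct integers between $1$ and $n-1$. The conditional probability that some cell is empty is therefore at most $2\sum_{l\ge1}e^{-2l}<1/3$. ∎

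## References

Abadie, A., Diamond, A. and Hainmueller, J. (2010). Synthetic control methods for comparative case studies: Estimating the effect of California's tobacco control program. *Journal of the American Statistical Association*, 105, 493–505.

Abadie, A. and Gardeazabal, J. (2003). The economic costs of conflict: A case study of the Basque Country. *American Economic Review*, 93, 113–132.

Alvarez, L. A. F. and Orestes, V. M. (2026). Quantile mixture models: Theory and applications. arXiv:2612.35512.

Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 3, 224–294.

Anderson, T. W. and Darling, D. A. (1952). Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes. *Annals of Mathematical Statistics*, 23, 193–212.

DeVore, R. A., Howard, R. and Micchelli, C. (1989). Optimal nonlinear approximation. *Manuscripta Mathematica*, 63, 469–478.

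Gunsilius, F. (2023). Distributional synthetic controls. *Econometrica*, 91, 1105–1117.

Gunsilius, F., Hsieh, M. H. and Lee, M. J. (2022). Tangential Wasserstein projections. arXiv:2207.14727.

Hobby, C. R. and Rice, J. R. (1965). A moment problem in $L_1$ approximation. *Proceedings of the American Mathematical Society*, 16, 665–670.

Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *Journal of Risk*, 2, 21–41.

Shah, N. B., Balakrishnan, S., Guntuboyina, A. and Wainwright, M. J. (2017). Stochastically transitive models for pairwise comparisons: Statistical and computational issues. *IEEE Transactions on Information Theory*, 63, 934–959.

Werenski, M., Jiang, R., Tasissa, A., Aeron, S. and Murphy, J. M. (2022). Measure estimation in the barycentric coding model. *International Conference on Machine Learning*. arXiv:2201.12195.

Zhang, L., Zhang, X. and Zhang, X. (2024). Asymptotic properties of the distributional synthetic controls. arXiv:2405.00953.

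Zhang, X., Wang, W. and Zhang, X. (2022). Asymptotic properties of the synthetic control method. arXiv:2211.12095.
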